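\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}\xspace}
\newcommand{\flbot}{\ensuremath{\mathcal{FL}_\bot}\xspace}
\newcommand{\flreg}{\ensuremath{\mathcal{FL}_{\mathit{reg}}}\xspace}
\newcommand{\flbotreg}{\ensuremath{\mathcal{FL}_{\bot\mathit{reg}}}\xspace}
\newcommand{\names}{\mathsf{N}_\mathsf{C}}
\newcommand{\roles}{\mathsf{N}_\mathsf{R}}
\newcommand{\SigmaC}{\Sigma_\mathsf{C}}
\newcommand{\SigmaR}{\Sigma_\mathsf{R}}
\newcommand{\exptime}{\textup{\textsc{ExpTime}}\xspace}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Aa}{\mathcal{A}}
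\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\ptr}{\mathsf{ptr}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\cur}{\mathit{cur}}
\newcommand{\lst}{\mathit{last}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\Diag}{\mathit{Diag}}
\newcommand{\val}[2]{\langle #1=#2\rangle}

\title{Subsumption in \flbotreg with TBoxes Is Exponential\\ in the Width, with Base Exactly Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The description logic \flbotreg builds concepts from top, bottom, conjunction, and value restrictions over regular expressions of roles. Subsumption with respect to a TBox is known to be \exptime-complete in this logic and in its fragments \flreg, \flbot, and \flo.

We determine the exponential factor in the running time. Let $n$ be the size of an instance. Let $m$ be its \emph{width}: the largest number of occurrences of a single role name in the right sides of the axioms and the left side of the goal, taken together. We decide subsumption in \flbotreg with TBoxes deterministically in time $2^{m+o(m)}n^{O(1)}$, and in \flo and \flbot in time $2^mn^{O(1)}$. Conversely, no deterministic random access machine solves the problem in time $(2-\epsilon)^mn^{O(1)}$ for any $\epsilon>0$, or even in time $2^{m-\omega(\log m)}n^{O(1)}$. This holds already for \flo with two role names, and it needs no complexity-theoretic hypothesis.

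We also show that the problem stays in \exptime when the left sides of the axioms and the right side of the goal use context-free languages in place of regular ones.
\end{abstract}

\section{Introduction}

An ontology written in a description logic describes classes of objects by concepts, and records general knowledge about them in a finite set of axioms, called a TBox. The basic question put to a reasoner is subsumption: do the axioms force every instance of a concept $C$ to be an instance of a concept $D$?

We study this question for logics based on value restrictions. The smallest one, \flo, has conjunction, the top concept, and restrictions $\forall r.C$. Adding the bottom concept gives \flbot, allowing regular expressions in place of $r$ gives \flreg, and doing both gives \flbotreg. For example, a catalogue of software may contain the axioms
\begin{gather*}
\texttt{Certified}\sqsubseteq\forall\texttt{imports}.\texttt{Signed},\\
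\forall(\texttt{imports}+\texttt{calls})^*.\texttt{Signed}\sqsubseteq\texttt{Trusted}.
\end{gather*}
The two value restrictions are used differently. The first imposes a property on other objects, and the second tests whether other objects have a property. We call the first kind \emph{positive} and the second \emph{negative}. In the goal $C\sqsubseteq D$, the restrictions in $C$ are positive and those in $D$ are negative. The \emph{width} $m$ of an instance is the largest number of positive occurrences of one role name. It is at most the size $n$ of the instance, and it may be much smaller.

Table~\ref{table:results} compares what was known with what is proved here. Running times refer to deterministic random access machines.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{DL} & \textbf{known} & \textbf{time achieved} & \textbf{time ruled out}\\
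\hline
\flo, \flbot & \exptime-complete & {\boldmath$2^m n^{O(1)}$} & {\boldmath$2^{m-\omega(\log m)}n^{O(1)}$}\\
\hline
\flreg, \flbotreg & \exptime-complete & {\boldmath$2^{m+o(m)} n^{O(1)}$} & {\boldmath$2^{m-\omega(\log m)}n^{O(1)}$}\\
\hline
\flbotreg{} $+$ CF & --- & {\boldmath$2^{O(m)} n^{O(1)}$} & {\boldmath$2^{m-\omega(\log m)}n^{O(1)}$}\\
\hline
\end{tabular}
\caption{Subsumption with TBoxes, for size $n$ and width $m$. Bold entries are proved in this paper. In the last row, negative value restrictions may use context-free grammars.}
\label{table:results}
\end{table}

The known entry in the first row is due to Baader, Brandt, and Lutz~\cite{BBL} and to Hofmann~\cite{Hofmann} for \flo. Baader et al.~\cite{Flower} reduce \flbot to \flo and describe a practical reasoner, for which their analysis gives a doubly exponential bound.

The known entry in the second row is the main theorem of Henne, Morawska, and Parys~\cite{HMP}, whose paper is our starting point. They prove it by a reduction to parity pushdown games, and point out that it also follows from results on Propositional Dynamic Logic (PDL)~\cite{FL,Pratt,Schild}. These upper bounds are stated in terms of the size of the entire instance. In the other direction, \exptime-hardness by itself only excludes time $2^{n^\delta}$ for some $\delta>0$. Our main result, Theorem~\ref{theorem:main}, shows that only the width has to appear in the exponent, and that the optimal base is $2$ in all four logics. Parameterized bounds for other description logics can be found in~\cite{SMH,deHaan}. We know of no earlier result that determines such a base for the logics considered here.

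The third row goes beyond PDL. With unrestricted context-free programs PDL is undecidable~\cite{HPS}, and with visibly pushdown programs it is 2\exptime-complete~\cite{LLS}. Theorem~\ref{theorem:cf} shows that subsumption stays in \exptime if context-free languages occur only negatively. We do not determine the optimal base for this row.

Our algorithms saturate a table indexed by about $2^m$ sets of concept names. This is in the tradition of consequence-based reasoning~\cite{Kazakov,SMH} and of least functional models~\cite{BFP}. The difficulty is to spend almost linear time on the table. A star in a negative restriction asks about all entries reachable from a given one, and the graph on the entries changes during saturation. Searching this graph again after every change takes quadratic time, which gives base $4$. We arrange the graph so that every change is either a deletion or an insertion of an edge that bypasses an existing path. We then adapt the decremental reachability method of van den Brand et al.~\cite{Brand} to such insertions, using their min-ratio cut data structure as a black box. Related uses of that structure are due to Li~\cite{Li} and Cui et al.~\cite{Cui}.

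The lower bound is proved by diagonalization. Unconditional bounds of this kind are known for pebble games~\cite{AIK,Berkholz} and, on multitape Turing machines, for pushdown reachability~\cite{BM}. To match the upper bound, we must simulate $2^k$ steps of a random access machine within width $k+O(\log k)$, so even a constant factor in the width would be too much. As in Cook's work on auxiliary pushdown machines~\cite{Cook}, we replace stored data by recursive calls. We combine this with a persistent search tree~\cite{DSST}, Berger's code~\cite{Berger}, and Berkowitz's monotone simulation of negation~\cite{Berkowitz}.

Section~\ref{section:preliminaries} fixes the notation, and Section~\ref{section:normal} gives a normal form. Section~\ref{section:saturation} presents saturation and derives the upper bounds in the first and third rows of the table. Section~\ref{section:shortcuts} develops the graph algorithm, which Section~\ref{section:reduction} applies to \flbotreg. The lower bound and the main theorem are in Section~\ref{section:lower}, and Section~\ref{section:conclusions} lists some remaining questions.

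\section{Preliminaries}\label{section:preliminaries}

Our notation for the logics follows~\cite{HMP}.

\subsection{The logic \texorpdfstring{\flbotreg}{FL-bot-reg} and its fragments}

Fix disjoint countably infinite sets $\names$ of \emph{concept names} and $\roles$ of \emph{role names}. \emph{Role expressions} and \emph{concept descriptions} are given by
\[
E::=\emptyset\mid\varepsilon\mid r\mid(E+E)\mid(EE)\mid E^*,\qquad
C::=A\mid\top\mid\bot\mid(C\sqcap C)\mid\forall E.C,
\]
where $r\in\roles$ and $A\in\names$. We write $\Ll(E)\subseteq\roles^*$ for the language of $E$. The empty conjunction stands for $\top$.

An \emph{interpretation} $\Ii$ consists of a nonempty universe $\univ^\Ii$, a set $A^\Ii\subseteq\univ^\Ii$ for each concept name, and a binary relation $r^\Ii$ on $\univ^\Ii$ for each role name. For a word $w$, the relation $w^\Ii$ holds between the ends of the paths labelled $w$. The symbols $\top$, $\bot$, and $\sqcap$ denote the universe, the empty set, and intersection, and
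\[
(\forall E.C)^\Ii=\{x\in\univ^\Ii\mid y\in C^\Ii\text{ whenever }(x,y)\in w^\Ii\text{ and }w\in\Ll(E)\}.
\]
This clause also makes sense when $E$ is a context-free grammar over role names.

In \flreg there is no $\bot$. In \flbot every role expression is a role name. The logic \flo obeys both restrictions.

\subsection{Subsumption problem}

A \emph{TBox} $\Tt$ is a finite set of axioms $K\sqsubseteq K'$ between concept descriptions. Its \emph{models} are the interpretations $\Ii$ with $K^\Ii\subseteq K'^{\,\Ii}$ for each axiom. We write $C\sqsubseteq_\Tt D$ if $C^\Ii\subseteq D^\Ii$ in all models of $\Tt$. An instance $C\sqsubseteq^?_\Tt D$ of the \emph{subsumption problem with TBoxes} asks whether this is the case. Its \emph{size} $n$ is the length of its binary encoding.

\begin{definition}
The \emph{positive part} of an instance $C\sqsubseteq^?_\Tt D$ consists of $C$ and the right sides of all axioms. The \emph{negative part} consists of $D$ and the left sides of all axioms. The \emph{width} $m$ is the least number such that every role name has at most $m$ occurrences in the positive part.
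\end{definition}

\subsection{Model of computation}

By an algorithm we mean a deterministic random access machine (RAM). It has a finite program, finitely many registers, and memory cells indexed by natural numbers. Registers and cells hold natural numbers. The instructions are the usual arithmetic and Boolean operations on registers, conditional jumps, loads and stores through an address held in a register, acceptance, and rejection. Initially the first cells hold the input, a register holds its length, and everything else is zero.

An algorithm \emph{runs in time $T$} on an input of length $n$ if it makes at most $T$ steps and its numbers have $O(\log(T+n))$ bits. A RAM simulates a multitape Turing machine with constant overhead, so our lower bound also applies to Turing machines.

\section{Normal forms}\label{section:normal}

An instance is \emph{flat} if its goal is $L\sqsubseteq^?_\Tt R$ for concept names $L,R$, and each axiom has one of the forms
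\[
\text{(F1)}\ \ A_1\sqcap\dots\sqcap A_k\sqsubseteq B,\qquad
\text{(F2)}\ \ A\sqsubseteq\forall r.B,\qquad
\text{(F3)}\ \ \forall G.A\sqsubseteq B.
\]
Here $k\geq0$, the letters $A,A_i,B$ denote concept names, $r$ is a role name, and $G$ is a role expression.

\begin{lemma}\label{lemma:flat}
An \flbotreg instance of width $m$ can be transformed in polynomial time into a flat instance of width at most $m+1$ with the same answer. This remains true if context-free grammars are allowed in the negative part, and as $G$ in \textup{(F3)}. If the negative part uses only role expressions without a star, then every $G$ in \textup{(F3)} can be made a role name.
\end{lemma}

The proof, given in Appendix~\ref{appendix:flat}, introduces names for subexpressions. It then removes $\bot$ by the method of~\cite[Section~5]{HMP}, at the price of one more positive occurrence of each role name.

\section{Subsumption by saturation}\label{section:saturation}

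In this section we describe a simple calculus and obtain two upper bounds from it.

\begin{theorem}\label{theorem:cf}
If context-free grammars may replace role expressions in the negative part, then subsumption in \flbotreg with TBoxes can be decided in time $2^{O(m)}n^{O(1)}$, and it is \exptime-complete.
\end{theorem}

\begin{theorem}\label{theorem:star-free}
Instances of subsumption in \flbotreg with TBoxes that have no star in the negative part can be decided in time $2^mn^{O(1)}$. This covers all instances in \flo and \flbot.
\end{theorem}

Apply Lemma~\ref{lemma:flat}, and let $L\sqsubseteq^?_\Tt R$ be the result. Denote its sets of concept names and role names by $\SigmaC$ and $\SigmaR$. For $r\in\SigmaR$ put
\[
P_r=\{B\mid(A\sqsubseteq\forall r.B)\in\Tt\text{ for some }A\}.
\]
Then $|P_r|\leq m+1$. A \emph{context} is a subset of $\{L\}$ or a subset of some $P_r$. The set $V$ of contexts is closed under subsets, and $|V|\leq2+|\SigmaR|\cdot2^{m+1}$. We address a context by the first of the sets $\{L\},P_r$ that contains it, together with a bit vector. An entry of a table indexed by $V$ can thus be accessed in time $n^{O(1)}$.

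A \emph{labelling} is a function $f\colon V\to2^{\SigmaC}$ with $S\subseteq f(S)$ for all $S$. It determines the transition function
\[
\delta_f(S,r)=\{B\mid(A\sqsubseteq\forall r.B)\in\Tt\text{ for some }A\in f(S)\}\subseteq P_r.
\]
We extend it to words by $\delta_f(S,\varepsilon)=S$ and $\delta_f(S,wr)=\delta_f(\delta_f(S,w),r)$. Saturation starts from the labelling $f(S)=S$ and applies the following rules in any order.
\begin{itemize}
\item[(S1)] If $(A_1\sqcap\dots\sqcap A_k\sqsubseteq B)\in\Tt$ and $A_1,\dots,A_k\in f(S)$, add $B$ to $f(S)$.
\item[(S2)] If $(\forall G.A\sqsubseteq B)\in\Tt$ and $A\in f(\delta_f(S,w))$ for all $w\in\Ll(G)$, add $B$ to $f(S)$.
\item[(S3)] If $A\in f(S)$ and $S\cup\{B\}\in V$, add $A$ to $f(S\cup\{B\})$.
\end{itemize}
A labelling is \emph{closed} under a rule if the rule adds nothing new. Rule (S3) will only be needed in Section~\ref{section:reduction}.

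\begin{lemma}\label{lemma:saturation}
Let $f$ be obtained from the initial labelling by the three rules, and suppose that it is closed under \textup{(S1)} and \textup{(S2)}. Then $L\sqsubseteq_\Tt R$ if and only if $R\in f(\{L\})$.
\end{lemma}

\begin{proof}
Write $\widehat S$ for the conjunction of the names in $S$. Call a labelling $f$ \emph{sound} if $\widehat S\sqsubseteq_\Tt A$ whenever $A\in f(S)$. The initial labelling is sound, and (S1) and (S3) preserve soundness. For a sound $f$, the definition of $\delta_f$ gives $\widehat S\sqsubseteq_\Tt\forall r.\widehat{S'}$ with $S'=\delta_f(S,r)$. By induction, $\widehat S\sqsubseteq_\Tt\forall w.\widehat{S'}$ with $S'=\delta_f(S,w)$, for every word $w$. The premise of (S2) therefore implies $\widehat S\sqsubseteq_\Tt\forall w.A$ for all $w\in\Ll(G)$. Hence $\widehat S\sqsubseteq_\Tt\forall G.A\sqsubseteq_\Tt B$, and (S2) preserves soundness too. This proves the right-to-left implication.

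For the other implication, let $\Ii$ have universe $V$, and put
\[
A^\Ii=\{S\mid A\in f(S)\},\qquad r^\Ii=\{(S,\delta_f(S,r))\mid S\in V\}.
\]
Axioms (F1) and (F3) hold by closure under (S1) and (S2). An axiom $A\sqsubseteq\forall r.B$ holds because $A\in f(S)$ implies $B\in\delta_f(S,r)\subseteq f(\delta_f(S,r))$. So $\Ii$ is a model of $\Tt$, and $\{L\}\in L^\Ii$. If $L\sqsubseteq_\Tt R$, then $\{L\}\in R^\Ii$, that is, $R\in f(\{L\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:cf}]
Consider the finite automaton with states $V$, transition function $\delta_f$, initial state $S$, and accepting states $\{S'\mid A\notin f(S')\}$. The premise of (S2) says that this automaton accepts no word of $\Ll(G)$. For a context-free grammar $G$, this can be tested in time polynomial in the sizes of the grammar and the automaton~\cite{HU}. At most $|V|\cdot|\SigmaC|$ rule applications add something new. A closed labelling is therefore reached in time $2^{O(m)}n^{O(1)}$, and Lemma~\ref{lemma:saturation} gives the answer. Hardness is inherited from \flo~\cite{BBL,Hofmann}.
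\end{proof}

Grammars cannot be admitted in the positive part. With an empty TBox, $\forall E.A\sqsubseteq\forall G.A$ holds exactly when $\Ll(G)\subseteq\Ll(E)$; for necessity, interpret $A$ as $\Ll(E)$ in the tree of all role words. A context-free $E$ would thus encode the undecidable universality problem for grammars~\cite{HU}.

\begin{proof}[Proof of Theorem~\ref{theorem:star-free}]
By Lemma~\ref{lemma:flat}, every $G$ is a role name. The effect of (S1) and (S2) at $S$ then depends only on $f(S)$ and on the sets $f(\delta_f(S,r))$.

For every context $S'$ keep a list of predecessors. The context $S$ is appended to it whenever some $\delta_f(S,r)$ takes the value $S'$, initially or after a change. Entries are never removed. Keep also a queue of contexts, which at first contains all of $V$. Repeatedly take a context $S$ from the queue and apply (S1) and (S2) at $S$ until they add nothing. Each time $f(S)$ grows, update the values $\delta_f(S,r)$ and the lists, and put all entries of the list of $S$ into the queue.

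Every context at which (S1) or (S2) would add something is in the queue or is being processed. So $f$ is closed under both rules when the algorithm stops. Each set $\delta_f(S,r)$ only grows, and hence takes at most $m+2$ values. The lists thus have total length at most $|V|\cdot|\SigmaR|\cdot(m+2)$, and each list is traversed at most $|\SigmaC|$ times. Altogether $2^mn^{O(1)}$ queue entries are processed, each in time $n^{O(1)}$ apart from these traversals.
\end{proof}

\section{Reachability under deletions and shortcuts}\label{section:shortcuts}

Let $H$ be a directed multigraph with a distinguished vertex $t$ and positive integer edge lengths $\ell_e$. A vertex is \emph{dead} if it has no path to $t$. A \emph{shortcut} is a new edge $(u,v)$ whose length is strictly greater than the length of some existing path from $u$ to $v$. Inserting a shortcut does not change reachability. So under edge deletions and shortcut insertions, a dead vertex stays dead.

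Our aim is to detect dead vertices in almost linear total time. For deletions alone this is achieved in~\cite[Corollary~1.9]{Brand}. The method of that paper maintains numbers on the vertices that satisfy one inequality for each edge, and improves them along cuts under a barrier function. We follow it. The additional observation is that the inequality of a shortcut already holds, with room to spare, when the shortcut arrives.

We first recall the data structure. It works on an undirected graph in which each edge has a \emph{capacity} $c_e>0$ and each vertex has a \emph{gradient} $g(v)$, where $\sum_vg(v)=0$. For a vertex set $U$, let $g(U)$ be the sum of its gradients, and let $c(U)$ be the total capacity of the edges with exactly one end in $U$.

\begin{theorem}[{\cite[Definition~5.2 and Theorem~5.4]{Brand}; see also \cite[Definition~7 and Theorem~8]{Li}}]\label{theorem:ds}
Consider graphs\footnote{Parallel edges can be avoided by subdividing each edge with a vertex of gradient $0$ and halving $\gamma$.} with $O(M)$ vertices and edges, capacities between $M^{-O(1)}$ and $M^{O(1)}$, and gradients of absolute value $M^{O(1)}$. For some $\alpha=M^{o(1)}$, $\alpha\geq1$, and any given threshold $\gamma>0$, there is a deterministic data structure that maintains a number $y(v)$ for each vertex, initially $0$, and has the following properties.
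\begin{itemize}
\item One can insert or delete an edge, move an amount of gradient from one vertex to another, and ask for $y(v)$.
\item After each update it supplies numbers $\bar g\leq0$ and $\bar c\geq0$. For an implicitly represented vertex set $U$ they satisfy $\bar g=g(U)$ and $\bar c\geq c(U)$, and
\[
\frac{\bar g}{\bar c}\leq\frac1\alpha\cdot\frac{g(U')}{c(U')}\qquad\text{for all }U'\text{ with }c(U')>0.
\]
\item For $0<\eta\leq1/\bar c$, the operation $\mathsf{Toggle}(\eta)$ changes the differences $y(u)-y(v)$ along edges as if $\eta$ were added to $y$ on $U$. It returns a set of edges. This set includes each edge $e=\{u,v\}$ for which $c_e\cdot(y(u)-y(v))$ has changed by at least $\gamma$ since $e$ was inserted or last returned.
\end{itemize}
The amortized time is $M^{o(1)}$ per operation and per returned edge, and $j$ toggles return at most $jM^{o(1)}/\gamma$ edges in total.
\end{theorem}

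\begin{lemma}\label{lemma:shortcuts}
Let $H$ undergo an online sequence of edge deletions and shortcut insertions. Let $M$ be a given bound on the number of vertices, on the number of edges ever present, and on all lengths. There is a deterministic algorithm that reports the dead vertices at the start, and the newly dead vertices after each update, in total time $M^{1+o(1)}$.
\end{lemma}

\begin{proof}
Loops affect neither reachability nor distances, so we ignore them. The \emph{working graph} $H^+$ is the subgraph of $H$ induced by the vertices not yet reported, together with an auxiliary edge $(t,v)$ of length $1$ for every unreported $v\neq t$. At most $2M$ edges ever enter $H^+$. The \emph{slack} of an edge $e=(u,v)$ of $H^+$ is
\[
s_e=\ell_e+y(v)-y(u).
\]
Put $\gamma=1/(20\alpha)$ and $\psi(s)=1/s+1/s^2$.

\emph{The algorithm.}
To \emph{register} an edge $e=(u,v)$, record its current slack as $\sigma_e$ and round $\psi(\sigma_e)$ to a dyadic rational $c_e$ with
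\[
\psi(\sigma_e)\leq c_e\leq(1+\gamma)\psi(\sigma_e).
\]
Then insert $e$ into the data structure with capacity $c_e$, add $c_e$ to $g(u)$, and subtract it from $g(v)$. To \emph{unregister} $e$, undo the insertion and the change of gradients. We start from zero gradients, so for every vertex set $U$,
\begin{equation}\label{eq:gradient}
g(U)=\sum_{e\text{ leaves }U}c_e-\sum_{e\text{ enters }U}c_e.
\end{equation}
An edge is registered when it enters $H^+$ and unregistered when it is removed from $H^+$. After initialization, and after each update of $H$, we repeat the following steps while $H^+$ has an edge, $\bar g<0$, and $\bar g\leq-\bar c/\alpha$.
\begin{enumerate}
\item Call $\mathsf{Toggle}(\eta)$, where $\eta$ is the power of two with $\gamma/2<\eta\bar c\leq\gamma$.
\item Inspect each returned edge $e=(u,v)$ that is still in $H^+$. If $s_e\leq M^2$, unregister it and register it again. Otherwise report $v$ and all unreported vertices reachable from $v$ in $H$.
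\end{enumerate}

\emph{Correctness.}
We maintain two invariants between iterations.
\begin{itemize}
\item[(I1)] All reported vertices are dead, and all their successors in $H$ are reported.
\item[(I2)] Every edge of $H^+$ satisfies $0<\sigma_e\leq M^2$ and $|s_e-\sigma_e|\leq\gamma\sigma_e$.
\end{itemize}
They hold initially, when $s_e=\ell_e$. We use the following observation, valid whenever (I1) holds and all slacks are positive:
\begin{equation}\label{eq:cycle}
\text{if }e=(u,v)\text{ is in }H^+\text{ and }v\text{ is not dead, then }s_e\leq M^2.
\end{equation}
Indeed, a path from $v$ to $t$ has no dead vertex, so it lies in $H^+$. Also, $u=t$ or there is an auxiliary edge $(t,u)$. Hence $e$ lies on a simple cycle of $H^+$. The slacks on a cycle sum to its length, which is at most $M^2$.

When the loop stops, every dead vertex has been reported. Otherwise let $U'$ be the nonempty set of unreported dead vertices. No edge of $H^+$ leaves $U'$, and an auxiliary edge enters it. By~\eqref{eq:gradient}, $g(U')/c(U')=-1$. Thus $\bar g/\bar c\leq-1/\alpha$, and the loop would continue.

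A deletion clearly preserves the invariants. Consider a shortcut $e=(u,v)$, witnessed by a path $P$. If $u$ is reported, then so is $v$, and therefore (I1) is preserved. If $e$ enters $H^+$, then $v$ is unreported, so by (I1) the whole of $P$ lies in $H^+$. It follows that
\begin{equation}\label{eq:shortcut}
s_e=\Big(\ell_e-\sum_{e'\in P}\ell_{e'}\Big)+\sum_{e'\in P}s_{e'}\geq1.
\end{equation}
By the previous paragraph $v$ is not dead, so $s_e\leq M^2$ by~\eqref{eq:cycle}. Hence (I2) is preserved.

Now consider a toggle, and imagine that $y$ rises continuously on $U$. Only edges with exactly one end in $U$ change their slack. For such an edge,
\[
\eta\leq\gamma/\bar c\leq\gamma/c_e\leq\gamma\sigma_e.
\]
By (I2), throughout the movement every edge satisfies
\begin{equation}\label{eq:stable}
(1-2\gamma)\sigma_e\leq s_e\leq(1+2\gamma)\sigma_e.
\end{equation}
In particular slacks stay positive. By~\eqref{eq:cycle}, Step~2 reports only dead vertices, so (I1) is preserved. Each returned edge is removed or registered again. The slack of any other edge has changed by less than $\gamma/c_e\leq\gamma\sigma_e$ since its last registration. Thus (I2) is restored.

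\emph{Running time.}
Define
\[
\varphi(s)=\frac1s+\ln\frac{2M^2}{s},\qquad\Phi=\sum_{e\in H^+}\varphi(s_e).
\]
All slacks lie in $(0,2M^2]$, where $\varphi(s)\geq1/s>0$. Removing an edge therefore lowers $\Phi$. An edge enters $H^+$ with slack at least $1$, either initially or by~\eqref{eq:shortcut}, and so contributes $O(\log M)$. These contributions total $O(M\log M)$. Registering an edge again does not affect $\Phi$.

We have $\varphi'=-\psi$. Since $\gamma\leq1/20$, inequality~\eqref{eq:stable} shows that during a toggle
\[
(1-5\gamma)c_e\leq\frac{c_e}{(1+\gamma)(1+2\gamma)^2}\leq\psi(s_e)\leq\frac{c_e}{(1-2\gamma)^2}\leq(1+5\gamma)c_e.
\]
Raising $y$ on $U$ lowers the slacks of the edges that leave $U$ and raises those of the edges that enter it. So $\Phi$ changes at the rate
\[
\sum_{e\text{ leaves }U}\psi(s_e)-\sum_{e\text{ enters }U}\psi(s_e)
\ \leq\ g(U)+5\gamma c(U)\ \leq\ -\bar c/\alpha+5\gamma\bar c\ =\ -15\gamma\bar c.
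\]
Each toggle thus lowers $\Phi$ by at least $15\gamma\eta\bar c>7\gamma^2$. There are $O(\gamma^{-2}M\log M)=M^{1+o(1)}$ toggles, hence $M^{1+o(1)}$ returned edges and operations. The searches in Step~2 take $O(M)$ steps in total, since a vertex is reported only once.

It remains to check the magnitudes required by Theorem~\ref{theorem:ds}. At all times $1/s_e\leq\Phi=O(M\log M)$. So capacities lie between $M^{-2}$ and $O(M^2\log^2M)$, and gradients are polynomially bounded. At a toggle $g(U)<0$, so some edge crosses $U$, and $M^{-2}\leq\bar c\leq\alpha|\bar g|\leq M^{O(1)}$. All capacities, gradients, step sizes, and slacks can therefore be written with $O(\log M)$ bits.
\end{proof}

\section{Reduction of subsumption problems to reachability}\label{section:reduction}

We return to the flat instance $L\sqsubseteq^?_\Tt R$ and the notation of Section~\ref{section:saturation}. For each axiom $\tau=(\forall G_\tau.A_\tau\sqsubseteq B_\tau)$ of the form (F3), construct in polynomial time a nondeterministic finite automaton $\Aa_\tau$ for $\Ll(G_\tau)$. It has one initial state $q_\tau$ and no $\varepsilon$-transitions. Let $Q$ be the disjoint union of the state sets.

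For a labelling $f$, the graph $H_f$ has vertex set $(V\times Q)\cup\{t\}$ and three kinds of edges:
\begin{itemize}
\item an \emph{exit edge} $(S,q)\to t$ of length $1$, if $q$ is accepting in $\Aa_\tau$ and $A_\tau\notin f(S)$;
\item a \emph{transition edge} $(S,q)\to(\delta_f(S,r),q')$ of length $2|\delta_f(S,r)|+1$, for each transition $q\xrightarrow{r}q'$;
\item an \emph{inclusion edge} $(S,q)\to(S\cup\{B\},q)$ of length $1$, if $B\notin S$ and $S\cup\{B\}\in V$.
\end{itemize}
Edges of the first two kinds search for a counterexample to the premise of (S2). Inclusion edges will turn each change of $\delta_f$ into shortcuts. The next lemma shows that they create no false counterexamples once (S3) has been applied exhaustively.

\begin{lemma}\label{lemma:dead}
If $(S,q_\tau)$ is dead in $H_f$, then $A_\tau\in f(\delta_f(S,w))$ for all $w\in\Ll(G_\tau)$. If $f$ is closed under \textup{(S3)}, the converse holds as well.
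\end{lemma}

\begin{proof}
Suppose that $w\in\Ll(G_\tau)$ and $A_\tau\notin f(\delta_f(S,w))$. An accepting run on $w$ gives a path of transition edges from $(S,q_\tau)$ to a vertex with an exit edge. So $(S,q_\tau)$ is not dead.

Now let $f$ be closed under (S3). Since $V$ is closed under subsets, $S_1\subseteq S_2$ implies $f(S_1)\subseteq f(S_2)$, and hence $\delta_f(S_1,r)\subseteq\delta_f(S_2,r)$. We claim that if $(S',q)$ is reachable from $(S,q_\tau)$, then some word $w$ leads from $q_\tau$ to $q$ and satisfies $\delta_f(S,w)\subseteq S'$. This follows by induction on the path. An inclusion edge keeps $w$, and a transition edge appends its letter. If $(S',q)$ has an exit edge, then $w\in\Ll(G_\tau)$ and $A_\tau\notin f(S')\supseteq f(\delta_f(S,w))$.
\end{proof}

\begin{lemma}\label{lemma:updates}
During saturation, $H_f$ can be maintained by edge deletions and shortcut insertions. The updates caused by adding one name to one label can be computed in time $n^{O(1)}$. The number of vertices, the number of edges ever present, and all lengths are bounded by $2^mn^{O(1)}$.
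\end{lemma}

\begin{proof}
Adding a name to $f(S)$ affects only edges that leave the vertices $(S,q)$. Some exit edges are deleted, and some sets $\delta_f(S,r)$ grow. We let such a set grow by one element at a time, say from $S'$ to $S'\cup\{B\}$. Both sets are contained in $P_r$, so both are contexts.

For each transition $q\xrightarrow{r}q'$, the current graph contains the path
\[
(S,q)\to(S',q')\to(S'\cup\{B\},q')
\]
of length $2|S'|+2$. The new transition edge $(S,q)\to(S'\cup\{B\},q')$ has length $2|S'|+3$, so it is a shortcut. We insert it and then delete the old transition edge.

Each pair of a context and a transition gives rise to at most $m+2$ edges over the whole run. There are at most $|V|\cdot|Q|\cdot(|\SigmaC|+1)$ other edges, and no length exceeds $2m+3$.
\end{proof}

\begin{theorem}\label{theorem:upper}
Subsumption in \flbotreg with TBoxes can be decided in time $2^{m+o(m)}n^{O(1)}$.
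\end{theorem}

\begin{proof}
Run the algorithm of Lemma~\ref{lemma:shortcuts} on $H_f$, with $M=2^mn^{O(1)}$ as in Lemma~\ref{lemma:updates}. Keep a queue of pairs $(S,B)$, each a request to add $B$ to $f(S)$. Requests arise in two ways.
\begin{itemize}
\item For each context $S$, at the start and whenever $f(S)$ grows, enqueue the conclusions of (S1) and (S3) whose premises lie in $f(S)$.
\item When a vertex $(S,q_\tau)$ is reported dead, enqueue $(S,B_\tau)$.
\end{itemize}
To serve a request $(S,B)$ with $B\notin f(S)$, add $B$ to $f(S)$ and update the graph. Other requests are discarded.

Labels only grow and dead vertices stay dead. So by Lemma~\ref{lemma:dead}, each addition is a correct rule application at the time it is made. When the queue is empty, $f$ is closed under (S1) and (S3), and $B_\tau\in f(S)$ for every dead vertex $(S,q_\tau)$. By the converse in Lemma~\ref{lemma:dead}, $f$ is closed under (S2). Lemma~\ref{lemma:saturation} now gives the answer.

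There are at most $|V|\cdot|\SigmaC|$ additions, so the work outside the graph algorithm takes time $2^mn^{O(1)}$. The graph algorithm takes time $M^{1+o(1)}$. This is $n^{O(1)}$ when $2^m\leq n$. Otherwise $\log M=O(m)$, and it is $2^{m+o(m)}n^{O(1)}$.
\end{proof}

\begin{example}
Consider the goal $L\sqsubseteq^?_\Tt R$ with the axioms
\[
L\sqsubseteq\forall r.A,\qquad\forall r.A\sqsubseteq B,\qquad B\sqsubseteq\forall r.B,\qquad\forall r^*.B\sqsubseteq R.
\]
The contexts are $\emptyset$, $\{L\}$, $\{A\}$, $\{B\}$, and $\{A,B\}$. Initially $\delta_f(\{L\},r)=\{A\}$, so the second axiom adds $B$ to $f(\{L\})$. This changes $\delta_f(\{L\},r)$ to $\{A,B\}$.

Let $q$ be the only state of an automaton for $r^*$. The vertex $(\{L\},q)$ loses its exit edge. Its transition edge to $(\{A\},q)$, of length $3$, is replaced by an edge to $(\{A,B\},q)$, of length $5$. The latter is a shortcut for a path of length $4$. Now $(\{L\},q)$ reaches only itself, $(\{A,B\},q)$, and $(\{B\},q)$. None of these has an exit edge. So $(\{L\},q)$ is dead, $R$ is added to $f(\{L\})$, and the subsumption holds.
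\end{example}

\section{Reduction from RAM computations to \texorpdfstring{\flo}{FL0} with TBoxes}\label{section:lower}

In this section we show that the base $2$ cannot be lowered.

\begin{theorem}\label{theorem:lower}
Let $h\colon\Nat\to\Nat$ satisfy $h(m)/\log m\to\infty$. No deterministic RAM decides subsumption in \flo with TBoxes in time $2^{m-h(m)}n^{O(1)}$, even on instances with two role names.
\end{theorem}

One may think of a role as a procedure call. Axioms $A\sqsubseteq\forall r.B$ pass the argument, and axioms $\forall r.A\sqsubseteq B$ collect the result. Only the former contribute to the width. We therefore present a computation as a recursive function with a long result, whose only argument is a moment of time. Below, $b$-bit strings are identified with the numbers $0,\dots,2^b-1$.

\begin{definition}
A \emph{recurrence} consists of a string $z_0\in\{0,1\}^p$ and Boolean circuits
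\[
\ptr\colon\{0,1\}^p\to\{0,1\}^b,\qquad\nxt\colon\{0,1\}^p\times\{0,1\}^p\to\{0,1\}^p,
\]
where $b,p\geq1$. It defines the \emph{records}
\[
z_i=\nxt(z_{i-1},z_{\ptr(z_{i-1})})\qquad(1\leq i<2^b),
\]
and we require that $\ptr(z_{i-1})<i$ for all these $i$. Its \emph{value} is the first bit of $z_{2^b-1}$.
\end{definition}

Fix a polynomial-time decoding of binary strings $x$ into RAM programs $\Pi_x$. By padding, we may assume that each program equals $\Pi_x$ for arbitrarily long $x$. Let $\Diag$ be the set of strings $x$, of length $k\geq2$, such that $\Pi_x$ rejects the input $x$ within $2^k$ steps and uses only numbers of at most $k^2$ bits in doing so.

\begin{lemma}\label{lemma:ram}
From a string $x$ of length $k\geq2$ one can compute in polynomial time a recurrence with $k\leq b\leq k+O(\log k)$, whose value is $1$ if and only if $x\in\Diag$.
\end{lemma}

\begin{proof}
Put $W=k^2$ and $b=k+\lceil\log_2(W+3)\rceil$. We simulate each instruction of $\Pi_x$ by at most $W+2$ records, so there are enough records for $2^k$ instructions. A \emph{pointer} is an index of a record or the symbol $\nil$. A record has the following fields, of total length $k^{O(1)}$:
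\begin{itemize}
\item an answer bit, which comes first, a stop flag, and the record's own index;
\item the registers and the program counter of $\Pi_x$, the number of completed instructions, and the stage reached within the current instruction;
\item an address $a=a_1\dots a_W$ and a $W$-bit value $v$;
\item pointers $\lst$, $\cur$, and $\pi_1,\dots,\pi_W$.
\end{itemize}
The record $z_0$ describes the initial state and has all pointers equal to $\nil$. The function $\ptr$ returns $\cur$, or $0$ if $\cur=\nil$. The function $\nxt$ copies the previous record, advances the counters, and makes the changes described below. In doing so it can read the record to which $\cur$ pointed.

Call the final record of a store instruction a \emph{store record}. Its fields $a$ and $v$ hold the address and the value that were written. We maintain two properties.
\begin{itemize}
\item The field $\lst$ points to the latest store record.
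\item In a store record with address $a$, the field $\pi_j$ points to the latest earlier store record whose address begins with $a_1\dots a_{j-1}(1-a_j)$.
\end{itemize}
Here and below, a pointer is $\nil$ if no such record exists.

An instruction that does not access memory takes one record. For a load or a store, the first record sets $a$ to the address concerned and sets $\cur:=\lst$. Stages $j=1,\dots,W$ follow, taking one record each. At the start of stage $j$, the field $\cur$ points to the latest store record whose address begins with $a_1\dots a_{j-1}$. If $\cur=\nil$, we set $\pi_j:=\nil$. Otherwise let $a'$ and $\pi'_j$ be the corresponding fields of $z_\cur$.
\begin{itemize}
\item If $a'_j=a_j$, set $\pi_j:=\pi'_j$ and keep $\cur$.
\item If $a'_j\neq a_j$, set $\pi_j:=\cur$ and then $\cur:=\pi'_j$.
\end{itemize}
To see that this is correct, consider the store records with address prefix $a_1\dots a_{j-1}$. The record just read is the latest of them. So it is the latest one whose next address bit is $a'_j$, and its field $\pi'_j$ points to the latest one whose next address bit is $1-a'_j$. In both cases, therefore, $\pi_j$ and $\cur$ receive the required values.

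After stage $W$, the field $\cur$ points to the latest store record with address $a$. One more record completes the instruction. A load takes the value $v$ from $z_\cur$. If $\cur=\nil$, it takes the initial content of the cell, which is determined by $x$. A store fills in $v$ and sets $\lst$ to the index of the new record. Both properties are preserved.

The simulation stops when $\Pi_x$ halts, when it needs a number of more than $W$ bits, or when $2^k$ instructions have been completed. At that point we raise the stop flag, and set the answer bit to $1$ exactly if $\Pi_x$ has rejected. Later records keep this bit.

The field $\cur$ is always $\nil$ or the index of a record already defined, so $\ptr(z_{i-1})<i$. Given $x$, both $\ptr$ and $\nxt$ are computable in time $k^{O(1)}$. Circuits for them can therefore be constructed in polynomial time.
\end{proof}

Since \flo has no negation, the obvious way of passing a $b$-bit argument uses two concept names per bit, and gives width $2b$. Instead, we pass only the bits equal to $1$, together with their number~\cite{Berger}. A bit is then known to be $0$ once that many ones have been found at other positions~\cite{Berkowitz}.

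\begin{lemma}\label{lemma:tbox}
From a recurrence one can compute in polynomial time an \flo instance with two role names and width $b+2\lceil\log_2(b+1)\rceil$, whose answer is positive if and only if the value of the recurrence is $1$.
\end{lemma}

\begin{proof}
Put $\lambda=\lceil\log_2(b+1)\rceil$. Let $\#i$ be the number of ones in the $b$-bit string $i$, written with $\lambda$ bits. The two indices on which $z_i$ depends are
\[
\rho_1(i)=i-1,\qquad\rho_2(i)=\ptr(z_{i-1})\qquad(i\geq1).
\]
We also put $\rho_1(0)=\rho_2(0)=0$.

\emph{The construction.}
Build a circuit of NAND gates whose inputs are a vector $X$ of $b$ wires and vectors $Z_1,Z_2$ of $p$ wires each. Its output vectors $X_1,X_2,Z,N_1,N_2$ are given by
\[
(X_1,X_2,Z)=
\begin{cases}
(0,\ 0,\ z_0)&\text{if }X=0,\\
(X-1,\ \ptr(Z_1),\ \nxt(Z_1,Z_2))&\text{otherwise,}
\end{cases}
\]
and by $N_1=\#X_1$ and $N_2=\#X_2$. We wire it so that $X_1,N_1$ are connected only to the input $X$, and $X_2,N_2$ only to $X$ and $Z_1$. We add a separate vector $N$ of $\lambda$ wires.

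For each wire $u$ take two concept names $u^0$ and $u^1$. The $j$-th wire of a vector $Y$ is written $Y[j]$. For a bit string $d$ of the same length, $\val{Y}{d}$ denotes the conjunction of the names $Y[j]^{d_j}$. We also use concept names $T_{j,l,e}$ for $1\leq j\leq b$ and $0\leq e\leq l\leq b$.

The TBox $\Tt$ contains the following axioms, for $a\in\{1,2\}$, for $c,c'\in\{0,1\}$, and for all indices for which the names exist:
\begin{align}
&u^{c}\sqcap v^{c'}\sqsubseteq o^{1-cc'}\qquad\text{for each gate with inputs }u,v\text{ and output }o,\label{ax:gate}\\
&X_a[j]^1\sqsubseteq\forall r_a.X[j]^1,\qquad N_a[j]^c\sqsubseteq\forall r_a.N[j]^c,\label{ax:down}\\
&\forall r_a.Z[j]^c\sqsubseteq Z_a[j]^c,\label{ax:up}\\
&\top\sqsubseteq T_{j,0,0},\qquad T_{j,l-1,e}\sqsubseteq T_{j,l,e},\qquad T_{j,l-1,e}\sqcap X[l]^1\sqsubseteq T_{j,l,e+1}\ \text{ (the last for }l\neq j),\label{ax:count}\\
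&T_{j,b,e}\sqcap\val{N}{e}\sqsubseteq X[j]^0,\label{ax:zero}\\
&\val{X}{0}\sqsubseteq\val{Z}{z_0}.\label{ax:base}
\end{align}
The goal is $\val{X}{2^b-1}\sqsubseteq^?_\Tt Z[1]^1$. Positive occurrences of role names appear only in~\eqref{ax:down}, where each of $r_1,r_2$ occurs $b+2\lambda$ times. So the width is as claimed.

\emph{If the subsumption holds, then the value is $1$.}
Define $\Ii$ with universe $\{0,\dots,2^b-1\}$, where the only $r_a$-successor of $i$ is $\rho_a(i)$. At the element $i$, set $N=\#i$ and evaluate the circuit on $X=i$ and $Z_a=z_{\rho_a(i)}$. The outputs are
\[
X_a=\rho_a(i),\qquad N_a=\#\rho_a(i),\qquad Z=z_i.
\]
Put $i$ into $(u^c)^\Ii$ if the wire $u$ has value $c$ at $i$. Put $i$ into $T_{j,l,e}^\Ii$ if $i$ has at least $e$ ones at positions in $\{1,\dots,l\}\setminus\{j\}$.

Axioms~\eqref{ax:gate}, \eqref{ax:count}, and~\eqref{ax:base} hold by these definitions. Axioms~\eqref{ax:down} and~\eqref{ax:up} hold because the values of $X_a,N_a,Z_a$ at $i$ equal the values of $X,N,Z$ at $\rho_a(i)$. For~\eqref{ax:zero}, if $i$ has exactly $e$ ones and at least $e$ of them lie outside position $j$, then its $j$-th bit is $0$. So $\Ii$ is a model of $\Tt$. The element $2^b-1$ satisfies the left side of the goal. If the subsumption holds, this element satisfies $Z[1]^1$, and the value is $1$.

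\emph{If the value is $1$, then the subsumption holds.}
Let $K_i$ be the conjunction of $\val{N}{\#i}$ and of the names $X[j]^1$ for which the $j$-th bit of $i$ is $1$. If the $j$-th bit of $i$ is $0$, then~\eqref{ax:count} gives $K_i\sqsubseteq_\Tt T_{j,b,\#i}$, and~\eqref{ax:zero} gives $K_i\sqsubseteq_\Tt X[j]^0$. Hence $K_i\sqsubseteq_\Tt\val{X}{i}$. We prove by induction on $i$ that
\begin{equation}\label{eq:induction}
\val{X}{i}\sqsubseteq_\Tt\val{Z}{z_i}.
\end{equation}
For $i=0$ this is~\eqref{ax:base}. Let $i\geq1$. For every $i'<i$, axioms~\eqref{ax:down}, the induction hypothesis, and axioms~\eqref{ax:up} give
\begin{equation}\label{eq:call}
\val{X_a}{i'}\sqcap\val{N_a}{\#i'}\ \sqsubseteq_\Tt\ \forall r_a.K_{i'}\ \sqsubseteq_\Tt\ \forall r_a.\val{Z}{z_{i'}}\ \sqsubseteq_\Tt\ \val{Z_a}{z_{i'}}.
\end{equation}
Take an element of a model of $\Tt$ that satisfies $\val{X}{i}$. The outputs $X_1,N_1$ are connected only to $X$. So by~\eqref{ax:gate}, the element satisfies $\val{X_1}{\rho_1(i)}\sqcap\val{N_1}{\#\rho_1(i)}$, and by~\eqref{eq:call} it satisfies $\val{Z_1}{z_{i-1}}$. Now~\eqref{ax:gate} yields $\val{X_2}{\rho_2(i)}\sqcap\val{N_2}{\#\rho_2(i)}$, and~\eqref{eq:call} yields $\val{Z_2}{z_{\rho_2(i)}}$. All inputs of the circuit are now available, so~\eqref{ax:gate} yields $\val{Z}{z_i}$. This proves~\eqref{eq:induction}, and the case $i=2^b-1$ gives the goal.
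\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
Suppose that such an algorithm exists. By Lemmata~\ref{lemma:ram} and~\ref{lemma:tbox}, membership in $\Diag$ of a string of length $k\geq2$ reduces in polynomial time to an \flo instance with two role names. Its size is $n=k^{O(1)}$, and its width satisfies $k\leq m\leq k+O(\log k)$. We obtain a program $\Pi$ that decides $\Diag$ in at most
\[
k^{O(1)}+2^{k+O(\log k)-h(m)}
\]
steps, using numbers of $O(k)$ bits. Since $m\geq k$, we have $h(m)/\log k\to\infty$. So for all sufficiently large $k$, the program makes at most $2^k$ steps and its numbers have at most $k^2$ bits.

Take $x$ of such a length with $\Pi_x=\Pi$. By the definition of $\Diag$, we have $x\in\Diag$ if and only if $\Pi$ rejects $x$. This contradicts the fact that $\Pi$ decides $\Diag$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{theorem:main}
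In each of the logics \flo, \flbot, \flreg, and \flbotreg, a deterministic RAM decides subsumption with TBoxes in time $2^{m+o(m)}n^{O(1)}$, where $n$ is the size and $m$ the width of the instance. For \flo and \flbot, time $2^mn^{O(1)}$ suffices. In none of the four logics can a deterministic RAM achieve time $2^{m-\omega(\log m)}n^{O(1)}$. In particular, time $(2-\epsilon)^mn^{O(1)}$ is impossible for every $0<\epsilon\leq1$.
\end{theorem}

\begin{proof}
Each of the logics contains \flo and is contained in \flbotreg. The upper bounds are thus given by Theorems~\ref{theorem:upper} and~\ref{theorem:star-free}, and the lower bound by Theorem~\ref{theorem:lower}. For the last sentence, take $h(m)=\lfloor(1-\log_2(2-\epsilon))m\rfloor$.
\end{proof}

\section{Conclusions}\label{section:conclusions}

The exponential cost of subsumption with TBoxes in \flbotreg is governed by the positive occurrences of a single role name. As a function of their number, the optimal deterministic running time has base exactly $2$, and the same is true of \flo. Bottom and regular expressions therefore leave the base unchanged. Context-free languages in the negative part keep the problem in \exptime, and in polynomial time for width $O(\log n)$.

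The factor $2^{o(m)}$ in Theorem~\ref{theorem:upper} comes from the cut data structure, which we do not expect to be practical. It would be interesting to replace it by a polynomial factor, with an algorithm as elementary as that of Theorem~\ref{theorem:star-free}. Our lower bound uses two role names and concerns deterministic algorithms. We have not determined the optimal base for one role name, for randomized algorithms, or for the context-free extension.

\appendix

\section{Proof of Lemma~\ref{lemma:flat}}\label{appendix:flat}

Let $C\sqsubseteq^?_\Tt D$ be the given instance. In this proof $A,B$ are concept names, and $X,Y$ are concept names chosen fresh at each use. The first two steps never look inside a role expression of the negative part, so they also apply to grammars.

\emph{Step 1: naming subexpressions.}
Add the axioms $L\sqsubseteq C$ and $D\sqsubseteq R$, for fresh names $L,R$, and take $L\sqsubseteq R$ as the goal. Replace each axiom $K\sqsubseteq K'$ by $K\sqsubseteq X$ and $X\sqsubseteq K'$. Neither change affects the answer or the width. Then apply the following replacements exhaustively to axioms that are not of the forms (F1)--(F3):
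\begin{align*}
K_1\sqcap K_2\sqsubseteq B&\quad\leadsto\quad K_1\sqsubseteq X,\ \ K_2\sqsubseteq Y,\ \ X\sqcap Y\sqsubseteq B,\\
\forall G.K\sqsubseteq B&\quad\leadsto\quad K\sqsubseteq X,\ \ \forall G.X\sqsubseteq B,\\
A\sqsubseteq K_1\sqcap K_2&\quad\leadsto\quad A\sqsubseteq K_1,\ \ A\sqsubseteq K_2,\\
A\sqsubseteq\forall E.K&\quad\leadsto\quad A\sqsubseteq\forall E.X,\ \ X\sqsubseteq K\qquad(K\notin\names),\\
A\sqsubseteq\forall(E_1+E_2).B&\quad\leadsto\quad A\sqsubseteq\forall E_1.B,\ \ A\sqsubseteq\forall E_2.B,\\
A\sqsubseteq\forall E_1E_2.B&\quad\leadsto\quad A\sqsubseteq\forall E_1.X,\ \ X\sqsubseteq\forall E_2.B,\\
A\sqsubseteq\forall E^*.B&\quad\leadsto\quad A\sqsubseteq X,\ \ X\sqsubseteq\forall E.X,\ \ X\sqsubseteq B,\\
A\sqsubseteq\forall\varepsilon.B&\quad\leadsto\quad A\sqsubseteq B.
\end{align*}
Discard the valid axioms $\bot\sqsubseteq B$, $A\sqsubseteq\top$, and $A\sqsubseteq\forall\emptyset.B$.

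In each line the new axioms entail the old one. Conversely, a model of the old axiom extends to a model of the new ones. Interpret $X,Y$ as $K_1,K_2$ in the first line. Interpret $X$ as $K$ in the second and fourth, as $\forall E_2.B$ in the sixth, and as $\forall E^*.B$ in the seventh. So the answer is preserved.

Each node in the syntax trees of the concepts and role expressions causes at most one replacement, so the process takes polynomial time. No occurrence of a role name is copied or moved between the positive and negative parts. At the end, every axiom has one of the forms (F1)--(F3) or the form $A\sqsubseteq\bot$. Call this TBox $\Tt_1$.

\emph{Step 2: removing $\bot$.}
Following~\cite{HMP}, replace $\bot$ by a fresh name $B_\bot$. Add $B_\bot\sqsubseteq A$ and $B_\bot\sqsubseteq\forall r.B_\bot$ for all concept names $A$ and role names $r$ of the instance. Call the result $\Tt_2$. The instance is now flat and has width at most $m+1$.

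A model of $\Tt_1$ that violates the goal becomes a model of $\Tt_2$ that violates the goal when $B_\bot$ is interpreted as the empty set. Conversely, let $\Jj$ be a model of $\Tt_2$, and let $x\in L^\Jj\setminus R^\Jj$. Then $x\notin B_\bot^\Jj$, because $B_\bot\sqsubseteq R$ is an axiom. Let $\Ii$ be the restriction of $\Jj$ to the elements outside $B_\bot^\Jj$. It contains $x$, so it violates the goal.

Axioms (F1) and (F2) are preserved under restriction. An axiom $A\sqsubseteq\bot$ of $\Tt_1$ holds in $\Ii$ because $A^\Jj\subseteq B_\bot^\Jj$. Consider finally an axiom $\forall G.A\sqsubseteq B$ and an element $y\in(\forall G.A)^\Ii$. Take any path of $\Jj$ from $y$ with label in $\Ll(G)$. If it avoids $B_\bot^\Jj$, then it is a path of $\Ii$, and so ends in $A^\Jj$. Otherwise it enters $B_\bot^\Jj$ and stays there, and again ends in $A^\Jj$. Hence $y\in(\forall G.A)^\Jj\subseteq B^\Jj$, and $y\in B^\Ii$. Thus $\Ii$ is a model of $\Tt_1$.

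\emph{Step 3: negative expressions without a star.}
In this case we also apply the following replacements exhaustively:
\begin{align*}
\forall(G_1+G_2).A\sqsubseteq B&\quad\leadsto\quad\forall G_1.A\sqsubseteq X,\ \ \forall G_2.A\sqsubseteq Y,\ \ X\sqcap Y\sqsubseteq B,\\
\forall G_1G_2.A\sqsubseteq B&\quad\leadsto\quad\forall G_2.A\sqsubseteq X,\ \ \forall G_1.X\sqsubseteq B,\\
\forall\varepsilon.A\sqsubseteq B&\quad\leadsto\quad A\sqsubseteq B,\\
\forall\emptyset.A\sqsubseteq B&\quad\leadsto\quad\top\sqsubseteq B.
\end{align*}
The answer is preserved as in Step~1, with each fresh name interpreted as the left side of the axiom that introduces it. There are linearly many replacements, and none changes the width. Afterwards every $G$ in (F3) is a role name.\qed

\end{document}
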